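# On the Estimation of the Number of Communities for Sparse Networks with Dependent Edges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The number of communities $K$ in a sparse network is often estimated by counting negative eigenvalues of the Bethe Hessian $H_\zeta$. Existing guarantees concern models with independent edges or with an explicit uniform law. In this article, we consider networks built one edge at a time by an arbitrary history-dependent rule, requiring only sparsity and that one endpoint of each new edge be spread over many nodes. We prove that $H_\zeta+(\zeta-1/\zeta)P$ is asymptotically positive semidefinite, where $P$ is the compensator of the adjacency matrix. This holds at bounded degree and simultaneously for all $|\zeta|\ge1+\varepsilon$. It yields an estimator of $K$ that needs no choice of $\zeta$ and is consistent under such dependence. We then determine the limits of the extreme eigenvalues of the random $d$-process, in which ties form uniformly at random until each node has $d$ of them. The network is almost Ramanujan for $3\le d\le9$. For every $d\ge31$ it is not, and the Bethe Hessian reports at least two communities although none is planted. This disproves, for $d\ge31$, Wormald's 1999 conjecture that the $d$-process is contiguous to the uniform random regular graph.

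**KEYWORDS:** Bethe Hessian; Community number estimation; Contiguity; Dependent edges; Matrix martingales; Random $d$-process

## 1. Introduction

Network data arise throughout the natural and social sciences, and dividing the nodes into communities is among the most common ways to summarize them (Abbe 2017). Most procedures for doing so take the number of communities $K$ as an input. Saade, Krzakala, and Zdeborová (2014) proposed estimating it by the number of negative eigenvalues of the Bethe Hessian.

The theory of this estimator has moved steadily toward sparser networks. Le and Levina (2015) treated expected degrees $\omega(\log N)$. Hwang, Xu, Chatterjee, and Bhattacharyya (2023), whose article is our starting point, studied degree-corrected block models (DCBMs) with degrees $\omega(1)$. They described an "oracle interval" of good values of $\zeta$, and recommended a value near $\sqrt{d_{\min}-1}$, where $d_{\min}$ is the minimum expected degree. Stephan and Zhu (2025) and Dong and McKenzie (2026) reached bounded degree in stochastic block models.

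These results assume that edges are independent given the labels. The estimator, however, is applied to friendship, e-mail and coauthorship networks, in which earlier ties affect who forms the next one and who is available to receive it. *To our knowledge, no existing result says which forms of dependence the estimator tolerates, or whether dependence alone can produce a false community in a locally tree-like network.* We address both questions.

Our contributions are as follows.

- We prove a spectral inequality for adaptively generated sparse networks (Theorem 3.3). *Every negative outlier of the Bethe Hessian is accounted for by the compensator, whatever rule generated the network.* The inequality loses neither a logarithm nor a constant factor.
- We show that the estimator does not exceed $K$ when partners are chosen through $K$ latent profiles, however the remaining choices depend on the past. It equals $K$ on an interval of the form found by Hwang et al., including at bounded degree and for growing $K$ (Theorem 4.1).
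- We find all outlying eigenvalues of the random $d$-process (Theorem 5.4). *For $d\ge31$, a cap on the degrees creates a spurious community.* As a consequence, the contiguity conjecture of Wormald (1999) is false for these $d$ (Corollary 5.5).

Section 2 introduces the models and earlier work. Section 3 presents the inequality, Section 4 the estimator, and Section 5 the results for capped degrees. Section 6 discusses limitations. All proofs are in the Supplementary Materials that follow it.

## 2. Preliminaries

### 2.1. Notation

The nodes are $[N]$, the adjacency matrix is $A$, and the diagonal degree matrix is $D$. Repeated edges are counted with multiplicity. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|y|$ for the Euclidean norm. The $j$th largest eigenvalue is $\lambda_j$, and $R[S]$ is the principal submatrix of $R$ on $S$. Put $J_{uv}=e_ue_v^T+e_ve_u^T$. "With high probability" (whp) means with probability tending to one. Constants $C,c>0$ do not depend on $N$ and may change from line to line.

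### 2.2. Network Generative Model

Throughout, $\Delta=N^{1/10000}$.

**Definition 2.1.** A *sequential network* starts empty and evolves in steps $i=1,\dots,M$, adapted to a filtration $(\mathcal F_i)$ for which $M$ is a stopping time. Step $i$ has an *initiator* $u_i\in[N]$ and a sub-probability vector $q_i$ with $q_i(u_i)=0$, both $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the edge $\{u_i,v\}$ is added with probability $q_i(v)$, and we then write $v_i=v$. With the remaining probability nothing is added. We assume that:

- **(S1)** $q_i(v)\le\Delta/N$ for all $i$ and $v$;
- **(S2)** no node initiates more than $\Delta$ steps.

The *compensator* of $A$ is
$$P=\sum_{i\le M}\big(e_{u_i}q_i^T+q_ie_{u_i}^T\big).$$

Thus $A-P$ is the terminal value of a martingale. An adversary who sees the whole past may choose $u_i$, $q_i$ and the time to stop. Randomized choices are covered by enlarging the filtration.

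**Definition 2.2.** A sequential network has *$K$ profiles* if there is a $K$-dimensional subspace $\mathcal W\subset\mathbb R^N$ with the following property. At each step, $u_i$ proposes a partner from a law $q_i^0\in\mathcal W$ with entries at most $\Delta/N$, and proposals to itself or to a current neighbor are discarded.

For communities $C_1,\dots,C_K$ and degree parameters $\psi$, take $\mathcal W$ to be spanned by the restrictions of $\psi$ to the $C_k$. The Poisson DCBM, with repeated edges erased, arises when each node makes a suitable Poisson number of proposals with $q^0(v)\propto\psi_vB_{z_uz_v}$. Here $z$ is the label vector and $B$ the connectivity matrix. Definition 2.2 also allows the activity of the nodes, and $B$ itself, to change in response to the network.

### 2.3. The Bethe Hessian Matrix

For real $\zeta$ with $|\zeta|>1$, let $H_\zeta=(\zeta^2-1)I+D-\zeta A$. With $t=1/\zeta$, it decomposes over the edges as
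$$\frac{H_\zeta}{\zeta^2-1}=I+\sum_{\text{edges }uv}W_{uv},\qquad W_{uv}=\frac{t^2(e_ue_u^T+e_ve_v^T)-tJ_{uv}}{1-t^2}.\tag{1}$$
The smallest eigenvalue of $W_{uv}$ is $-1/(1+|\zeta|)$.

The bulk of the spectrum can touch zero, so we follow Stephan and Zhu (2025) in using a vanishing threshold. Let $\hat K_\zeta$ be the number of eigenvalues of $H_\zeta$ below $-(\zeta^2-1)/\log N$.

### 2.4. Review of Other Methods

The bounded-degree results cited above control the number of negative eigenvalues through the non-backtracking spectrum (Bordenave, Lelarge, and Massoulié 2018). They assume a common expected degree $d$ and take $|\zeta|$ near $\sqrt d$. Dall'Amico, Couillet, and Tremblay (2021) argued nonrigorously that, in a DCBM, the largest count over all $\zeta$ is $K$. Our algorithm uses their idea.

Sharp spectral bounds with dependent edges are known for uniform and permutation models. These include regular graphs (Friedman 2008; Bordenave 2020; Chen et al. 2024; Huang, McKenzie, and Yau 2024) and regular block models (Bowen 2026). Their proofs rely on explicit subgraph probabilities or on invariance under switchings, and a general sequential network has neither. The matrix Freedman inequality (Tropp 2011) does allow adaptive choices, but its logarithmic factors exceed the signal at bounded degree.

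Our proof follows a resolvent as edges are added. It borrows the idea of a barrier potential from Batson, Spielman, and Srivastava (2012). For independent edges, resolvents along a Bernoulli flow are studied by Henheik and Knowles (2026).

## 3. Theoretical Results on the Bethe Hessian Matrices

We build up to the main inequality through two deterministic lemmas. The first concerns the addition of one term of (1). As long as the relevant block of the inverse is at most the identity, the inverse increases by at most a term *linear* in the new edge. The compensator cancels the conditional mean of that term.

**Lemma 3.1.** Let $|\zeta|\ge1+\varepsilon$, $Y\succ0$ and $R=Y^{-1}$. Let $u\ne v$ satisfy $R[\{u,v\}]\preceq I$. Then $Y+W_{uv}\succ0$ and
$$(Y+W_{uv})^{-1}\preceq R+tRJ_{uv}R.$$
Moreover, $(Y+W_{uv})^{-1}-R=RULU^TR$, where $U=(e_u,e_v)$ and $\|L\|\le1/\varepsilon$.

The second lemma controls the norm of the inverse. Each of its error terms is a product of a quantity at $u$ and a quantity at $v$, which is why one random endpoint suffices.

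**Lemma 3.2.** In the setting of Lemma 3.1, for every even $p\ge4$,
$$\operatorname{tr}(Y+W_{uv})^{-p}\le\operatorname{tr}R^p+pt\operatorname{tr}(R^{p+1}J_{uv})+C_p\big[(R^p)_{uu}(R^2)_{vv}+(R^2)_{uu}(R^p)_{vv}\big].$$

We use these lemmas to add all but a few of the edges while keeping the diagonal of the inverse below one. The remaining edges are shown to interact so weakly that they can be restored at the end.

**Theorem 3.3.** For every $\varepsilon>0$ and $N\ge N_0(\varepsilon)$, every sequential network satisfies, with probability at least $1-N^{-1/2}$,
$$H_\zeta+\Big(\zeta-\frac1\zeta\Big)P\succeq-\frac{5(\zeta^2-1)}{\Delta}\,I\qquad\text{for all }|\zeta|\ge1+\varepsilon.\tag{2}$$

*Remark.* If all degrees are at most a fixed $d\ge3$, taking $\zeta=\pm\sqrt{d-1}$ gives
$$\Big\|A-\frac{d-2}{d-1}P\Big\|\le2\sqrt{d-1}+o(1).\tag{3}$$
This is the bound of Friedman's theorem, now for an arbitrary adaptive process. The constant is optimal, since the network can contain a large ball of the $d$-regular tree while $\|P\|=o(1)$.

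The min-max principle gives the following at once.

**Corollary 3.4.** Whp, simultaneously for all $\zeta\ge1+\varepsilon$, the count $\hat K_\zeta$ is at most the number of positive eigenvalues of $P$.

## 4. Empirical Method for Estimation of K

Because (2) is uniform in $\zeta$, we need not locate the oracle interval. We can search over $\zeta$ instead.

**Algorithm 4.1.** *Input:* $A$ and a small fixed $\varepsilon>0$.

1. Form the grid of values $\zeta=(1+\varepsilon)e^{j/\log N}\le N$, for $j=0,1,\dots$.
2. Compute $\hat K_\zeta$ at each grid point.
3. Output the largest value, $\hat K$.

For a partition $C_1,\dots,C_K$, let $\operatorname{vol}_k$ be the total degree of $C_k$, and put $\bar d=\min_k\operatorname{vol}_k/|C_k|$. Let $\lambda$ be the smallest eigenvalue of the $K\times K$ matrix with entries $1_{C_k}^TA1_{C_l}/\sqrt{\operatorname{vol}_k\operatorname{vol}_l}$. Set $\beta=\lambda\bar d$.

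**Theorem 4.1.** In a sequential network with $K$ profiles, where $K$ may depend on $N$, the following hold whp.

(a) $\hat K_\zeta\le K$ for every $\zeta\ge1+\varepsilon$.

(b) $\hat K_\zeta=K$ for every such $\zeta$ satisfying $\zeta^2-\beta\zeta+\bar d-1<-(\zeta^2-1)/\log N$.

(c) $\hat K=K$ if $\sqrt{\bar d-1}\ge1+\varepsilon$ and $\beta\ge(2+\varepsilon)\sqrt{\bar d-1}$.

*Remark.* Up to the vanishing threshold, the interval in (b) has endpoints $\frac12\big(\beta\pm\sqrt{\beta^2+4-4\bar d}\big)$. This is the form given by Hwang et al. (2023), with the smallest average degree of a community in place of $d_{\min}$.

## 5. Networks with Capped Degrees

Suppose now that a node refuses further ties once it has $d$ of them. The available partners then change over time, and the rank of $P$ is no longer bounded.

The basic model is the *random $d$-process* (Ruciński and Wormald 1992). Call a node *unsaturated* if its degree is below $d$. Starting from the empty graph, repeatedly join a uniformly chosen nonadjacent pair of unsaturated nodes, until none remains. We fix $d\ge3$ and take $dN$ even. The final graph $G$ is then $d$-regular whp.

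Wormald (1999) conjectured that $G$ is contiguous to the uniform random $d$-regular graph, meaning that the same events hold whp in both. Molloy, Surya, and Warnke (2022) disproved the analogue for degree sequences that are not nearly regular, leaving the regular case open.

Write $\pi_k(x)=e^{-x}x^k/k!$ and $F_d=\sum_{k<d}\pi_k$. Realize the process by giving each pair an independent exponential time of mean $N$ and scanning the pairs in order. Let $G_s$ be the graph at time $s$, and $U_s$ its set of unsaturated nodes. Give an edge formed at time $s$ the mark $x(s)$, where $x'=F_d(x)$ and $x(0)=0$.

Let $T\sim\mathrm{Gamma}(d+1)$. Given $T$, let $x_1,\dots,x_d$ be independent and uniform on $[0,T]$. Their joint density is $e^{-\max_ax_a}/d!$, and $x_1$ has density $F_d/d$.

**Lemma 5.1.** The marked graph $G$ converges locally in probability to the $d$-regular tree with the following Markov marks. The edges at the root carry $(x_1,\dots,x_d)$. At any other node, given an inward mark $x$, the outward marks have the law of $(x_2,\dots,x_d)$ given $x_1=x$. Also, for $k<d$, the fraction of nodes of degree $k$ in $G_s$ converges in probability to $\pi_k(x(s))$.

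Condition (S1) fails near the end of the process. The next lemma will show that the last edges cannot hide an eigenvalue.

**Lemma 5.2.** For every $\varepsilon>0$ there is $\delta>0$ such that, with probability at least $1-\varepsilon-o(1)$, every $S$ with $|S|\le\delta N$ satisfies $\|A[S]\|\le2\sqrt{d-1}+\varepsilon$.

Dependence along a path is described by the operator $\mathcal Tf(x)=\mathbb E[f(x_2)\mid x_1=x]$, acting on $L^2$ of the law of $x_1$.

**Lemma 5.3.** The operator $\mathcal T$ is compact and positive semidefinite, with eigenvalues $1=\theta_1>\theta_2\ge\cdots$. Let
$$K_d=\#\{j:(d-1)\theta_j^2>1\}.$$
Then $K_d=1$ for $3\le d\le9$, and $K_d\ge2$ for all $d\ge31$.

The local limit forces $K_d$ outliers, and Theorem 3.3 rules out any others.

**Theorem 5.4.** For the final graph of the $d$-process and each fixed $j$, in probability,
$$\lambda_j(A)\to\begin{cases}(d-1)\theta_j+1/\theta_j,&j\le K_d,\\2\sqrt{d-1},&j>K_d,\end{cases}\qquad\lambda_N(A)\to-2\sqrt{d-1}.$$
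Hence, for every sufficiently small fixed $\eta>0$, whp $H_{\sqrt{d-1}}$ has exactly $K_d$ eigenvalues below $-\eta$.

**Corollary 5.5.** For $3\le d\le9$, whp all eigenvalues of $G$ except the largest have modulus at most $2\sqrt{d-1}+o(1)$. For $d\ge31$, the total variation distance between the law of $G$ and the uniform law on $d$-regular graphs tends to one. In particular, the two are not contiguous.

*Remark.* The extra "community" consists of nodes that fill up late, which must take their last partners from among themselves. This makes the times of adjacent edges weakly correlated. For $d\ge31$, the correlation exceeds the Kesten–Stigum value $(d-1)^{-1/2}$ and shows in the spectrum, although the times are not observed.

## 6. Discussion

The results separate two kinds of dependence. Dependence in who initiates ties, and in how initiators weigh the $K$ profiles, cannot inflate the estimate. Dependence in who remains available can inflate it, even in a regular network with exchangeable nodes.

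There are three limitations. First, the exponent in $\Delta$ is not optimized, so the results are asymptotic, and we report no simulations. Second, Theorem 4.1(c) is a sufficient condition. For independent edges with equal expected degrees, Dong and McKenzie (2026) need less signal. Third, Theorem 5.4 holds for every $d\ge3$, but we have not evaluated $K_d$ for $10\le d\le30$. Contiguity when $K_d=1$ remains open.

## Supplementary Materials

### A. Results from the Literature

**A.1** (Freedman 1975). Consider a martingale started at zero, with increments at most $b$ and total conditional variance at most $\sigma^2$. It ever exceeds $a>0$ with probability at most $\exp(-a^2/(2\sigma^2+2ab))$.

**A.2** (Chernoff bound). If $\xi_i\in[0,1]$ are adapted and their conditional means sum to at most $\mu$, then $\mathbb P(\sum\xi_i\ge3\mu)\le e^{-\mu}$. This follows from $e^\xi\le1+(e-1)\xi$.

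**A.3** (see Aldous and Steele 2004; van der Hofstad 2024). An Erdős–Rényi graph with mean degree tending to $s$ and independent edge marks converges locally in probability to the marked Poisson$(s)$ Galton–Watson tree. Local limits of finite graphs are unimodular.

**A.4.** Fix $d\ge3$ and let $dN$ be even. The $d$-process ends in a $d$-regular graph whp (Ruciński and Wormald 1992). A uniform $d$-regular graph has $\lambda_2\le2\sqrt{d-1}+o(1)$ whp (Friedman 2008).

### B. Proofs for Sections 3 and 4

We use the Schur complement inequality
$$y^TYy\ge|y_S|^2/\|Y^{-1}[S]\|\qquad(Y\succ0).\tag{4}$$

**Proof of Lemma 3.1.** The smallest eigenvalue of $W_{uv}$ exceeds $-1/2$, so (4) gives $Y+W_{uv}\succ0$.

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\Sigma=I-R[\{u,v\}]$, so that $0\preceq\Sigma\preceq I$. The nonzero block of $W_{uv}$ has inverse $-(I+\zeta J)$. Woodbury's formula gives the stated identity with $L=(\zeta J+\Sigma)^{-1}$.

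For $s\in[0,1]$, the matrix $L_s=(\zeta J+s\Sigma)^{-1}$ exists and has norm at most $1/\varepsilon$. Its derivative is $-L_s\Sigma L_s\preceq0$. Hence $L\preceq L_0=tJ$. ∎

**Proof of Lemma 3.2.** Put $E=tRJ_{uv}R$ and $r=p/2-1$. By Lemma 3.1, the left side is at most $\operatorname{tr}(R+E)^p$. The words in the expansion with no factor or one factor $E$ give the first two terms.

Consider a word $\operatorname{tr}(R^{j_1}E\cdots R^{j_k}E)$ with $k\ge2$ and $\sum j_l=p-k$. In an eigenbasis of $R$, symmetry of $E$ and Hölder's inequality give, for $a,b\ge0$ with $a+b\le r$,
$$\|R^aER^b\|_F\le\|R^{a+b}E\|_F\le\|R^rE\|_F^{(a+b)/r}\|E\|_F^{1-(a+b)/r}.$$
Split each $R^{j_l}$ into two halves. With $\alpha=(p-k)/(p-2)$, the word has modulus at most
$$\|R^rE\|_F^{2\alpha}\|E\|_F^{p(1-\alpha)}\le\|R^rE\|_F^2+\|E\|_F^p.$$

Write $m_j(w)=(R^j)_{ww}$. The first term is at most $2[m_p(u)m_2(v)+m_2(u)m_p(v)]$. The second is at most
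$$2^p\big(m_2(u)m_2(v)\big)^{p/2}\le2^p\big[m_2(u)^{p-1}m_2(v)+m_2(u)m_2(v)^{p-1}\big].$$
Finally, Hölder's inequality gives $m_2^{p-1}\le m_1^{p-2}m_p\le m_p$ at $u$ and at $v$. ∎

**Proof of Theorem 3.3.** Fix $\zeta$ until Step 6. Note that $M\le N\Delta$ and $|q_i|^2\le\Delta/N$.

*Step 1: an auxiliary process.* We construct matrices $Y_i\succ0$ with inverses $R_i$, starting from $Y_0=(1+1/\Delta)I$. Suppose that
$$\|R_{i-1}\|\le\Delta^6,\qquad\max_wR_{i-1}(w,w)\le1-\frac1{4\Delta}.\tag{5}$$
Write $u=u_i$ and $q=q_i$, and set
$$\Omega_i=t(e_uq^T+qe_u^T)+2\Delta^{-2}e_ue_u^T+(\delta_i+N^{-3/2})I,\qquad\hat R_i=(Y_{i-1}+\Omega_i)^{-1}.$$
Here $\delta_i$ is the smallest nonnegative number for which
$$\hat R_i^2(u,u)\le N\Delta^4\delta_i,\qquad\operatorname{tr}\hat R_i^2\le N\Delta^2.\tag{6}$$
Both conditions hold for large $\delta_i$, and the first fails at zero. So one of them is an equality.

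The first term of $\Omega_i$ has norm at most $\sqrt{\Delta/N}$. By (5), $0\prec\hat R_i\preceq(1+N^{-1/3})R_{i-1}$. Thus $\|\hat R_i\|\le2\Delta^6$, and the diagonal of $\hat R_i$ is at most $1-\Delta^{-2}$. In particular, all its entries have modulus at most one.

For $h\in(0,1)$, let $\mathcal N_i(h)$ be the graph joining $a$ and $b$ when $|\hat R_i(a,b)|>h$. Its degrees are at most $4\Delta^{12}/h^2$. Let $\mathcal B_i$ be the ball of radius two about $u$ in $\mathcal N_i(\Delta^{-2})$, so that $|\mathcal B_i|\le C\Delta^{32}$. All these objects are $\mathcal F_{i-1}$-measurable.

If step $i$ produces an edge, call it *deferred* when $v_i\in\mathcal B_i$, and *accepted* otherwise. Set
$$Y_i=Y_{i-1}+\Omega_i+1_{\rm acc}W_{uv_i}.$$
For an accepted edge, $\hat R_i[\{u,v_i\}]\preceq I$. So Lemma 3.1 applies, and $Y_i\succ0$. The conditional probability of a deferral is at most $C\Delta^{33}/N$.

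*Step 2: the basic inequality.* Define
$$Z_i=t\,\mathbb E[1_{\rm acc}J_{uv_i}\mid\mathcal F_{i-1}],\qquad V_i=\Delta^{-2}e_ue_u^T+\delta_iI.$$
Let $q'$ be the restriction of $q$ to $\mathcal B_i$. Since $\Delta^2|q'|^2\le C\Delta^{36}/N^2\le N^{-3/2}$,
$$\Omega_i-Z_i-V_i=t(e_uq'^T+q'e_u^T)+\Delta^{-2}e_ue_u^T+N^{-3/2}I\succeq0.\tag{7}$$
The resolvent identity gives
$$R_{i-1}=\hat R_i+\hat R_i\Omega_i\hat R_i+\hat R_i\Omega_iR_{i-1}\Omega_i\hat R_i.\tag{8}$$
Put $Q_i=\hat R_iV_i\hat R_i\succeq0$. By (7) and (8), $R_{i-1}\succeq\hat R_i+\hat R_iZ_i\hat R_i+Q_i$. Lemma 3.1 now yields
$$R_i\preceq R_{i-1}-Q_i+\Xi_i,\qquad\Xi_i=\hat R_i(t1_{\rm acc}J_{uv_i}-Z_i)\hat R_i.\tag{9}$$
The $\Xi_i$ are martingale differences.

Say that a *failure* occurs at step $i$ if $\|R_i\|>\Delta^6$, or if $\sum_{j\le i}\Xi_j(w,w)>1/(4\Delta)$ for some $w$. Let $\tau$ be the first failure, or $M$ if there is none. Before a failure, (9) gives
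$$R_i(w,w)+\sum_{j\le i}Q_j(w,w)\le1-\frac1{4\Delta}.$$
So (5) persists, and the construction is defined through step $\tau$. From now on, sums run over $i\le\tau$.

Since $\|\hat R_iZ_i\hat R_i\|\le1$, we have $Q_\tau\preceq R_{\tau-1}+I$. Hence $\sum_iQ_i(w,w)\le2$. Either equality in (6) implies $\delta_i\le\operatorname{tr}Q_i/(N\Delta^2)$. Therefore, surely,
$$\sum_i\hat R_i(w,u_i)^2\le2\Delta^2\ \text{ for all }w,\qquad\sum_i\delta_i\le2\Delta^{-2},\qquad\sum_i\operatorname{tr}V_i\le N.\tag{10}$$

*Step 3: failures are unlikely.* Interpret $\hat R_i(a,v_i)$ as zero when no edge is produced. By (S1),
$$\mathbb E[\hat R_i(a,v_i)^2\mid\mathcal F_{i-1}]\le4\Delta^{13}/N.\tag{11}$$
Together with (10), this gives, for all $a,b$,
$$\sum_i\mathbb E[\Xi_i(a,b)^2\mid\mathcal F_{i-1}]\le32\Delta^{15}/N.\tag{12}$$
For an accepted edge, $|\hat R_i(w,u)\hat R_i(w,v_i)|\le\Delta^{-2}$ for every $w$. Thus $|\Xi_i(w,w)|\le4\Delta^{-2}$. By A.1, a failure of the second kind has probability at most $Ne^{-c\Delta}$.

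For the first kind, take $p=20006$. Convexity of $Y\mapsto\operatorname{tr}Y^{-p}$ and (7) give
$$\operatorname{tr}R_{i-1}^p\ge\operatorname{tr}\hat R_i^p+p\operatorname{tr}\big(\hat R_i^{p+1}(Z_i+V_i)\big).$$
By (S1) and (6), the error term in Lemma 3.2 has conditional mean at most
$$\frac{C\Delta}{N}\Big[\hat R_i^p(u,u)\operatorname{tr}\hat R_i^2+\hat R_i^2(u,u)\operatorname{tr}\hat R_i^p\Big]\le C\Delta^5\operatorname{tr}(V_i\hat R_i^p).$$
The terms involving $Z_i$ cancel, leaving
$$\mathbb E[\operatorname{tr}R_i^p\mid\mathcal F_{i-1}]-\operatorname{tr}R_{i-1}^p\le\operatorname{tr}\big(V_i(C\Delta^5\hat R_i^p-p\hat R_i^{p+1})\big)\le C'\Delta^{5p+5}\operatorname{tr}V_i.$$
The last inequality comes from maximizing $C\Delta^5x^p-px^{p+1}$ over $x\ge0$. By (10), $\mathbb E\operatorname{tr}R_\tau^p\le CN\Delta^{5p+5}$. Markov's inequality gives
$$\mathbb P(\|R_\tau\|>\Delta^6)\le CN\Delta^{5-p}\le C/N.$$

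*Step 4: each node is ever close to few others.* We claim that, outside an event of probability $Ne^{-\Delta}$, the graph $\bigcup_i\mathcal N_i(h)$ has degrees at most $C\Delta^{52}h^{-4}$. Define $\rho_i(a)\ge0$ by
$$\rho_i(a)^2=\hat R_i(a,u_i)^2+\hat R_i(a,v_i)^2+(q_i^T\hat R_ie_a)^2+(\delta_i+N^{-3/2})|\hat R_ie_a|^2.$$
By (10), (11) and A.2, outside such an event $\sum_i\rho_i(a)^2\le C\Delta^{14}$ for all $a$.

We have $|(\hat R_i\Omega_i\hat R_i)(a,b)|\le C\rho_i(a)\rho_i(b)$ and $|\Omega_i\hat R_ie_a|\le C\rho_i(a)$. By (8) and the identity in Lemma 3.1, the $(a,b)$ entries of $R_{i-1}-\hat R_i$ and $R_i-\hat R_i$ are at most $C\Delta^6\rho_i(a)\rho_i(b)$ in modulus. The Cauchy–Schwarz inequality then gives, for $j<k$,
$$\max_b|\hat R_k(a,b)-\hat R_j(a,b)|\le C\Delta^{13}\Big(\sum_{i=j}^k\rho_i(a)^2\Big)^{1/2}.$$

For fixed $a$, split the steps into at most $C\Delta^{40}/h^2$ intervals, each of which is a single step or makes the right side at most $h/2$. Every neighbor of $a$ during an interval has an entry exceeding $h/2$ in modulus at its start. There are at most $16\Delta^{12}/h^2$ such entries. This proves the claim.

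*Step 5: restoring the deferred edges.* By A.2, there are at most $m=C\Delta^{34}$ deferrals, except with probability $e^{-\Delta}$. Take $h=\Delta^{-52}$. Call step $i$ *exposed* if $u_i$ is within distance three, in $\mathcal N_i(h)$, of an endpoint of an earlier deferred edge. This event is in $\mathcal F_{i-1}$.

By Step 4 and (S2), outside the exceptional events there are at most $C\Delta\cdot m\cdot(\Delta^{260})^3\le C'\Delta^{815}$ exposed steps. The probability of a deferral among the first $C'\Delta^{815}$ exposed steps is at most $C\Delta^{848}/N$. We may therefore assume that no deferred step is exposed.

Let $i_1<i_2<\cdots$ be the deferred steps, and let $S_k$ be the endpoints of the first $k$ deferred edges. At a deferred step, $R_i=\hat R_i$, and $v_i$ is within distance two of $u_i$ in $\mathcal N_i(h)$. Thus the deferred edges are disjoint. Moreover, every entry of $R_{i_{k+1}}$ between $S_k$ and the new pair has modulus at most $h$. The block of the new pair has trace at most two, so
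$$\|R_{i_{k+1}}[S_{k+1}]\|\le\max\big\{2,\|R_{i_{k+1}}[S_k]\|\big\}+2\sqrt k\,h.\tag{13}$$

The set $S_k$ is known at time $i_k$. By (12) and orthogonality of martingale differences,
$$\mathbb E\Big\|\sum_{i_k<i\le i_{k+1}\wedge\tau}\Xi_i[S_k]\Big\|_F^2\le Ck^2\Delta^{15}/N,$$
where $i_k=\infty$ if there is no $k$th deferral. Except with probability $C\Delta^{117}N^{-3/4}$, all these sums with $k\le m$ have norm at most $N^{-1/8}$. By (9), $\|R[S_k]\|$ then increases by at most $N^{-1/8}$ from one deferral to the next, or to the end.

Combining this with (13), the set $S$ of all deferred endpoints satisfies
$$\|R_M[S]\|\le2+mN^{-1/8}+2m^{3/2}h<2+\varepsilon.$$
By (4), $y^TY_My\ge|y_S|^2/(2+\varepsilon)$. Since the deferred edges are disjoint, their matrices $W$ contribute at least $-|y_S|^2/(2+\varepsilon)$. Hence $Y_M+\sum_{\rm deferred}W\succeq0$.

By (1), this matrix is $H_\zeta/(\zeta^2-1)+tP$ plus a diagonal matrix. By (S2) and (10), the entries of the latter are at most
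$$\Delta^{-1}+2\Delta^{-1}+2\Delta^{-2}+\Delta N^{-1/2}\le4/\Delta.$$
This proves (2) for fixed $\zeta$, with $4$ in place of $5$, except with probability $N^{-2/3}$.

*Step 6: uniformity.* By (S1), (S2) and A.2, the row sums of $A$ and $P$ are at most $4\Delta^2$, except with probability $Ne^{-\Delta^2}$. Then $H_\zeta/(\zeta^2-1)+tP$ is $C\Delta^2$-Lipschitz in $t$ on $|t|\le1/(1+\varepsilon)$. A union bound over a net of $C\Delta^3$ nonzero values of $t$ completes the proof. ∎

**Proof of Theorem 4.1.** Let $P^0$ be defined as $P$ is, with $q_i^0$ in place of $q_i$. Its quadratic form vanishes on $\mathcal W^\perp$. The matrix $P^0-P$ has at most $N+2N\Delta$ nonzero entries, each at most $2\Delta^2/N$. So $\|P^0-P\|\le N^{-1/3}$. Restricting (2) to $\mathcal W^\perp$ proves (a).

If $y$ is constant on each $C_k$, then $y^TAy\ge\lambda y^TDy$ and $y^TDy\ge\bar d|y|^2$. The condition in (b) forces $\zeta\lambda>1$. Hence
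$$y^TH_\zeta y\le(\zeta^2-1)|y|^2-(\zeta\lambda-1)y^TDy\le(\zeta^2-\beta\zeta+\bar d-1)|y|^2$$
on a space of dimension $K$, which proves (b).

For (c), some grid point equals $(1+o(1))\sqrt{\bar d-1}$. There the quadratic is at most $-(\varepsilon-o(1))\zeta^2$, so (b) applies. ∎

### C. Proofs for Section 5

**Proof of Lemma 5.1.** We use the standard local simulation of a greedy algorithm (Nguyen and Onak 2008). By A.3, the pairs with times at most $s$ converge locally to a tree in which the edges to children form a unit-rate Poisson process on $[0,s]$. The fate of an edge depends only on paths leaving it with decreasing times. The expected number of such paths of length $\ell$ is at most $2s^\ell/\ell!$. So $G_s$ converges locally to the result of the same rule on the tree.

Use the tree with times in $[0,\infty)$. Call an edge to a child *available* if the child is unsaturated at the time of that edge when the rule is run on the child's subtree alone. The available edges at a node form a Poisson process. Its intensity at time $s$ is the probability that a root is unsaturated at time $s$. The root accepts its first $d$ available edges.

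The integrated intensity therefore solves $x'=F_d(x)$, and it tends to infinity. In the marks $x$, the available edges form a unit-rate Poisson process. This gives the degree fractions. It also shows that the root's marks, in random order, have density $e^{-\max x_a}/d!$.

A child reached by an accepted edge of mark $x$ is conditioned only on having at most $d-1$ available edges before $x$. It accepts its first $d-1$ available edges. Their marks have density proportional to $e^{-\max(x,x_2,\dots,x_d)}$, as claimed. The subtrees below them are independent, each conditioned only on availability.

Every finite ball of this tree is complete at a finite time. Letting $s\to\infty$ proves the statement for $G$. ∎

**Proof of Lemma 5.2.** Fix a large $s$. Continue from $G_s$ by a *free process*, which follows the same rule but may repeat an edge of $G_s$. Let $\Gamma$ be the graph of its new edges. It can be coupled to agree with the true process unless such a repetition occurs. We first show that, with probability tending to one as $N\to\infty$ and then $s\to\infty$,
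$$\Gamma\text{ is a forest and repeats no edge of }G_s.\tag{14}$$

The *deficit* of a node is $d$ minus its degree. Let $n$ be the current number of unsaturated nodes, and $m$ the total deficit plus two. Each step lowers $m$ by two, and $n\le m\le(d+1)n$ while the process runs. An unsaturated node has between $n-d$ and $n-1$ admissible partners. So a step chooses a given pair with probability at most $C/m^2$, and hits a given unsaturated node with probability at least $2/m-C/m^2$. In (i) and (ii), primes denote values after one step, one-step expectations are conditional on the past, and $C$ depends only on $d$.

*(i) Few nodes have deficit two or more.* Write their number as $\rho m$. We show that whp
$$\sum_{\text{steps after }s}\rho^2/m\le\alpha(s),\qquad\text{where }\alpha(s)\to0\text{ as }s\to\infty.\tag{15}$$

Run the whole sequence of graphs on a clock $x$ that gives each admissible pair rate $1/n$. The numbers $n_k$ of nodes of degree $k<d$ have drift $n_{k-1}-n_k+O(1)$, where $n_{-1}=0$. Their martingale parts have quadratic variation $O(N)$. Doob's inequality and variation of constants give, whp,
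$$n_k(x)=N\pi_k(x)+O(N^{0.6})\qquad\text{for all }x\le\log N.$$
Whenever $N^{0.7}/2\le m\le N/3$, we therefore have $\log(N/m)-o(1)\le x<\log N$. Since $\pi_{d-j}\le(d/x)^{j-1}\pi_{d-1}$, at most $Cm/\log^{j-1}(N/m)$ nodes then have deficit $j$. The steps with $m\ge N^{0.7}$ thus contribute at most $C/\log(N/m_s)$ to (15). Here $m_s\le(dF_d(x(s))+o(1))N$ is the value of $m$ at time $s$.

For the remaining steps, give a node of deficit $j\ge2$ weight $(\log N)^{j-2}$, and let $V\ge\rho m$ be the total weight. Initially $V/m\le C/\log N$. A hit divides a node's weight by at least $\log N$, so
$$\mathbb E[V'/m']\le\frac Vm\Big(1+\frac2{m\log N}+\frac C{m^2}\Big).$$
The product of these factors is bounded. Hence, over these steps, $\mathbb E\sum\rho/m\le C$. Also $\sup\rho\to0$ in probability, by the maximal inequality for nonnegative supermartingales. Their contribution to (15) tends to zero in probability.

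*(ii) Few paths can be closed.* An *open path* is a nontrivial path of the current $\Gamma$, or a single edge of $G_s$, with both ends unsaturated. Give it weight $8^{j+j'}$, where $j,j'$ are the deficits of its ends. Write the total weight as $\chi m$. A step violates (14) only by joining the ends of an open path, which has probability at most $C\chi/m$.

With probability at least $4/m-C/m^2$, a given open path is hit at an end and loses at least $7/8$ of its weight. A new open path consists of the new edge with, on each side, an old open path or a node of deficit at least two. The expected new weight is thus at most $C(\rho+\chi)^2$. It follows that
$$\mathbb E\chi'\le\chi\Big(1-\frac3{2m}+\frac C{m^2}\Big)+\frac{C(\rho^2+\chi^2)}m.$$
While $\chi\le1/(2C)$, this is at most $(1+C/m^2)\chi-\chi/m+C\rho^2/m$.

Stop when $\chi>1/(2C)$, or just before the sum in (15) exceeds $\alpha(s)$. Since $\prod(1+C/m^2)$ is bounded, given $G_s$ we obtain
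$$\mathbb E\Big[\chi_{\rm stop}+\sum\chi/m\Big]\le C(\chi_0+\alpha(s)).$$
So (14) fails with probability at most $C(\mathbb E\chi_0+\alpha(s))+o(1)$.

By the proof of Lemma 5.1, $G_s$ has $\big(\frac s2F_{d-1}(x(s))^2+o(1)\big)N$ edges inside $U_s$. As $s\to\infty$, l'Hôpital's rule gives $s=\int_0^{x(s)}dx/F_d(x)\sim1/F_d(x(s))$. Thus the bounded variable $\chi_0$ is whp at most $C(F_{d-1}/F_d)^2(x(s))$, which tends to zero as $s\to\infty$. This proves (14).

*(iii) Small sets span few edges.* Given $G_s$, the law of $\Gamma$ is invariant under permutations preserving the degrees in $G_s$. Whp each degree class in $U_s$ has at least $c_sN$ nodes.

Let $F$ be a forest on at most $c_sN/2$ nodes. Apply a uniform degree-preserving permutation, and reveal the images of the nodes of $F$ with parents before children. This gives $\mathbb P(F\subset\Gamma\mid G_s)\le(2d/(c_sN))^{|F|}$, where $|F|$ counts edges. Also $\mathbb P(F\subset G_s)\le(s/N)^{|F|}$ for any edge set $F$.

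Consequently, for any edge set $F$ on at most $c_sN/2$ nodes, the probability that $F\subset G$, (14) holds and the classes are large is at most $(C_s/N)^{|F|}$. Put $\eta=\varepsilon/\sqrt{d-1}$ and $l=\lceil(1+\eta)k\rceil$. On these events, some $k\le\delta N$ nodes span at least $l$ edges with probability at most
$$\sum_{k\le\delta N}\binom Nk\frac{(C_sk^2/N)^l}{l!}\le\sum_{k\le\delta N}\big(C_s'(k/N)^\eta\big)^k=o(1),$$
provided $\delta$ is small.

*(iv) The norm bound.* We use an orientation argument as in Hayes (2006). If $|S|\le\delta N$, every subset of $S$ spans at most $1+\eta$ edges per node. By the max-flow min-cut theorem, the edges in $S$ can be fractionally oriented with out-degrees at most $1+\eta$.

On an edge directed from $u$ to $v$, use $2|y_uy_v|\le ay_u^2+y_v^2/a$, with $a=\sqrt{d-1}$. Summing gives
$$\|A[S]\|\le(1+\eta)a+(d-1-\eta)/a\le2a+\varepsilon.\qquad∎$$

**Proof of Lemma 5.3.** We have $\mathcal T=\mathcal S^*\mathcal S$, where
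$$\mathcal Sf(T)=\mathbb E[f(x_1)\mid T]=T^{-1}\int_0^Tf.$$
On functions supported in $[0,L]$, the operator $\mathcal S$ is Hilbert–Schmidt.

Now let $f$ have compact support in $[L,\infty)$, and put $\Phi(x)=\int_0^xf$. For large $L$, we have $F_d\le2\pi_{d-1}$ on $[L,\infty)$. Integration by parts gives $\int\pi_{d-1}\Phi^2=2\int F_d\Phi f$, and hence $\int\pi_{d-1}\Phi^2\le8\int F_df^2$. The density of $T$ is $\pi_d=x\pi_{d-1}/d$, so $\|\mathcal Sf\|^2\le(8/L)\|f\|^2$. Therefore $\mathcal T$ is compact.

Put $g=\mathcal Sf$. Then $f=g+xg'$, so $f^2=(xg^2)'+x^2g'^2$. Averaging gives $\operatorname{Var}f(x_1)=\operatorname{Var}g(T)+\mathbb E[x_1^2g'(x_1)^2]$. Thus
$$\theta_2=\frac1{1+\kappa},\qquad\kappa=\inf_g\frac{\mathbb E[x_1^2g'(x_1)^2]}{\operatorname{Var}g(T)}.$$
In particular, $K_d\ge2$ if and only if $\kappa<a-1$, where $a=\sqrt{d-1}$.

*Large $d$.* Taking $g=x^j$, it suffices to find $j>0$ with
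$$(1-r)(a-1)>\frac{j^2}{2j+1},\qquad r=\frac{(\mathbb ET^j)^2}{\mathbb ET^{2j}}.\tag{16}$$
For $j=6$, we have $r=\binom{d+6}6/\binom{d+12}6$, and the right side is $36/13<2.7693$. This handles three values of $d$:

| $d$ | $r$ | $(1-r)(a-1)$ |
|---|---|---|
| 31 | 2324784/6096454 | $>2.7698$ |
| 32 | 2760681/7059052 | $>2.78$ |
| 33 | 3262623/8145060 | $>2.79$ |

For $d\ge34$, take $j=a+1/2$. The second derivative of the log-gamma function at $z$ is at least $1/z$. With Jensen's inequality, this gives
$$-\log r\ge\int_0^j\!\!\int_0^j\frac{dy\,dz}{d+1+y+z}\ge\frac{j^2}{d+1+j}=\frac{j^2}{j^2+9/4}>0.945.$$
Hence $1-r>0.611$. The right side of (16) is $a/2+1/(8a+8)<a/2+0.019$. This is less than $0.611(a-1)$, because $a>5.74$.

*Small $d$.* We use the variational bound of Chen and Wang (1997), which has a short proof here. We have $\operatorname{Var}g(T)=\iint g'(x)g'(y)k(x,y)\,dx\,dy$, with $k(x,y)=\operatorname{Cov}(1_{T>x},1_{T>y})\ge0$. For $h'>0$, the Cauchy–Schwarz inequality gives
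$$\operatorname{Var}g(T)\le\int g'(x)^2\,\frac{\operatorname{Cov}(h(T),1_{T>x})}{h'(x)}\,dx.$$
We compare this with $\mathbb E[x_1^2g'(x_1)^2]=\int g'^2x^2F_d/d$.

For $h=x$, the fraction equals $x^2\pi_{d-1}/d\le x^2F_d/d$. So $\kappa\ge1$. This shows $\theta_2<1$ and settles $d\le5$.

For $h=x^2$, the fraction equals $(x^2\pi_{d-1}/d)(1+(d+2)y)/2$, where $y=1/x$. Also $F_d/\pi_{d-1}\ge1+(d-1)y+(d-1)(d-2)y^2$. For $d\ge6$, it follows that
$$F_d/\pi_{d-1}-0.915\,(1+(d+2)y)\ge0.085-2.32y+20y^2>0.$$
Hence $\kappa\ge1.83>\sqrt8-1$, which settles $6\le d\le9$. ∎

**Proof of Theorem 5.4.** Put $b=2\sqrt{d-1}$ and $\xi_j=(d-1)\theta_j+1/\theta_j$.

*Step 1: the limiting operator.* On $L^2$ of the rooted marked tree of Lemma 5.1, let $\mathbb A$ sum a function over moves of the root to its neighbors. It is bounded, and it is self-adjoint by unimodularity.

Let $\mathcal Y$ be the subspace of symmetric functions $g$ of the $d$ marks at the root. Each such $g$ defines a vector $y_g\in\mathbb R^N$ on $G$. Local convergence and polynomial approximation give
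$$N^{-1}y_g^T\varphi(A)y_h\to\langle g,\varphi(\mathbb A)h\rangle\tag{17}$$
in probability, for continuous $\varphi$ and bounded, almost everywhere continuous $g,h\in\mathcal Y$.

Let $p_\ell$ be the polynomial for which $p_\ell(\mathbb A)$ sums over nodes at distance $\ell$. For $\ell\ge2$, we have $zp_\ell=p_{\ell+1}+(d-1)p_{\ell-1}$ and
$$p_\ell(z)=(d-1)^{\ell/2}\big[\mathsf U_\ell(z/b)-\mathsf U_{\ell-2}(z/b)/(d-1)\big],$$
where $\mathsf U_\ell$ is the Chebyshev polynomial of the second kind. The bracket is $O(\ell)$ on $[-b,b]$. Outside this interval, along even $\ell$, it is positive and grows exponentially. So a finite positive measure $\nu$ on $[-d,d]$ is supported in $[-b,b]$ if and only if $\int p_\ell\,d\nu=O(\ell(d-1)^{\ell/2})$.

Write $\hat g(x)=\mathbb E[g\mid x_1=x]$. The Markov property gives
$$\langle g,p_\ell(\mathbb A)h\rangle=d(d-1)^{\ell-1}\langle\hat g,\mathcal T^{\ell-1}\hat h\rangle,\qquad\ell\ge1.\tag{18}$$
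Let $f_j$ be orthonormal eigenfunctions of $\mathcal T$. Put $g_j=\sum_af_j(x_a)$, so that $\hat g_j=(1+(d-1)\theta_j)f_j$. Let $\Pi$ be the spectral projection of $\mathbb A$ outside $[-b,b]$. Formula (18) has three consequences.

- For $j\ne k$, we have $\langle g_j,p_\ell(\mathbb A)g_k\rangle=0$ for $\ell\ge1$, and also $\langle g_j,g_k\rangle=d\langle f_j,\hat g_k\rangle=0$. Thus $\Pi g_j\perp\Pi g_k$.
- For $j\le K_d$, the spectral measure $\nu_j$ of $g_j$ satisfies $\int p_\ell\,d\nu_j=c_j((d-1)\theta_j)^\ell$ for $\ell\ge1$, with $c_j>0$. So $\Pi g_j\ne0$. The recurrence gives $\int(z-\xi_j)^2p_\ell\,d\nu_j=0$ for $\ell\ge3$. Hence $\Pi g_j$ is an eigenvector with eigenvalue $\xi_j$.
- Any $g\in\mathcal Y$ is a combination of $g_1,\dots,g_{K_d}$ and a function $g_0$ with $\hat g_0\perp f_1,\dots,f_{K_d}$. By (18), $\Pi g_0=0$.

Therefore $\Pi\mathcal Y$ has dimension $K_d$, with an orthogonal basis of eigenvectors whose eigenvalues are $\xi_1,\dots,\xi_{K_d}>b$.

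*Step 2: these outliers exist.* Let $\varphi$ be a continuous bump about one of the values $\xi_j$, vanishing on $[-b,b]$. The corresponding vectors $\varphi(\mathbb A)g_j$ have a nonsingular Gram matrix. This remains true for close bounded continuous approximations of the $g_j$.

By (17), whp $A$ has eigenvalues arbitrarily near $\xi_1,\dots,\xi_{K_d}$, counted with multiplicity. Taking $g=h=1$ at a single root, that is, using convergence of the empirical spectral measure to the Kesten–McKay law of the tree, we also find linearly many eigenvalues near each of $\pm b$.

*Step 3: there are no others.* Fix $\varepsilon>0$. Let $E_+$ and $E_-$ be spanned by the eigenvectors of $A$ with eigenvalues above $b+\varepsilon$ and below $-b-\varepsilon$, respectively. We must show that whp $\dim E_+\le K_d$ and $\dim E_-=0$.

By Lemma 5.2, outside an event of arbitrarily small probability, $\|A[S]\|\le b+\varepsilon/2$ whenever $|S|\le\delta N$. Choose $L$ with
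$$d\Big(\frac{b+\varepsilon/2}{b+\varepsilon}\Big)^{2L}\le\frac\varepsilon4.$$
Then choose $s$ with $d^{L+1}F_d(x(s))<\delta$. Whp the $L$-neighborhood $S$ of $U_s$ in $G$ has at most $\delta N$ nodes.

For $y$ supported on $U_s$, we have $A^Ly=A[S]^Ly$. The projection of $y$ onto $E_\pm$ therefore has norm at most $\big(\frac{b+\varepsilon/2}{b+\varepsilon}\big)^L|y|$. Let $A_s$ be the adjacency matrix of $G_s$. All later edges lie inside $U_s$, so every unit $z\in E_\pm$ satisfies
$$|z^T(A-A_s)z|\le d|z_{U_s}|^2\le\varepsilon/4.\tag{19}$$

Up to time $s$, the process is a sequential network. Reveal the time of the next edge and a random one of its endpoints, $u_i$. The other endpoint is then uniform on the admissible partners of $u_i$. To ensure (S1), stop if fewer than $F_d(x(s))N/2$ nodes are unsaturated, which whp does not happen by time $s$. By (3),
$$|z^TA_sz|\le b+|z^TPz|+o(1).\tag{20}$$
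Each $q_i$ is uniform on some $U_{s'}$ with at most $d$ nodes removed, and each node initiates at most $d$ steps. Hence
$$|z^TPz|\le2d\sqrt N\max_i|q_i^Tz|\le C_sN^{-1/2}\sup_{s'\le s}|1_{U_{s'}}^Tz|+o(1).$$
The sets $U_{s'}$ are nested, and their limiting densities are continuous in $s'$. So there is a fixed finite grid $s_1,\dots,s_r$ such that whp, for all unit $z$,
$$|z^TPz|\le C_sN^{-1/2}\max_{k\le r}|1_{U_{s_k}}^Tz|+\varepsilon/4.\tag{21}$$

The vector $1_{U_{s_k}}$ is $y_g$ for $g=1\{\max_ax_a>x(s_k)\}\in\mathcal Y$. Take a continuous $\varphi\ge0$ that vanishes below $b$ and equals one above $b+\varepsilon$. By (17) and Step 1, the $r\times r$ matrix with entries $N^{-1}1_{U_{s_k}}^T\varphi(A)1_{U_{s_l}}$ converges to a matrix of rank at most $K_d$. It dominates the Gram matrix of the projections of the vectors $N^{-1/2}1_{U_{s_k}}$ onto $E_+$.

If $\dim E_+>K_d$, some unit $z\in E_+$ therefore has $1_{U_{s_k}}^Tz=o(\sqrt N)$ for all $k$. Then (19)–(21) give $|z^TAz|\le b+\varepsilon/2+o(1)$, a contradiction. With $\varphi$ reflected, the limiting matrix is zero, and the same argument gives $\dim E_-=0$.

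Finally, $G$ is regular whp by A.4, and then $H_{\sqrt{d-1}}=\sqrt{d-1}\,(bI-A)$. This gives the last assertion. ∎

**Proof of Corollary 5.5.** The first statement follows from Lemma 5.3 and Theorem 5.4. For $d\ge31$, we have $\xi_2>b$. The event $\lambda_2(A)>(\xi_2+b)/2$ has probability tending to one for the $d$-process. By Friedman's theorem, its probability tends to zero under the uniform law. ∎
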